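# Stochastic Approximation of Polyhedral Dynamics without Leading Functions: A Sharp Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorodeisky showed that a stochastic approximation process follows a solution of a discontinuous equation if the solution crosses finitely many discontinuities, each with a leading function. For linear leading functions the error is linear in the accumulated noise $\Psi$, and for bounded martingale noise it has Gaussian tails. We determine what remains of these estimates for vector fields that are constant on finitely many polyhedra. The Gaussian estimate holds, locally uniformly in the initial point, if and only if the solutions of the associated differential inclusion are locally Lipschitz in their initial points. The linear estimate can fail under this condition: for small steps, the worst-case error in dimension $k\ge2$ has exact order $\Psi(\log 1/\Psi)^{\max\{1,k-2\}}$. The equivalence and the upper bound also hold for the best-response dynamics of finite two-player games.

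## 1 Introduction

We compare a solution $\mathbf x:[0,T]\to\mathbb R^k$ of the dynamics given by a discontinuous vector field $F$ with a process

$$X_{n+1}-X_n=\gamma_n\big(F(X_n)+Y_n+U_{n+1}\big).\tag{1.1}$$

The steps $\gamma_n>0$ are deterministic and have infinite sum, $Y_n$ is a bias, and $U_{n+1}$ is noise. Put $\tau_n=\sum_{i<n}\gamma_i$, and let $\hat X$ be the affine interpolation with $\hat X(\tau_n)=X_n$. Let $\bar X,Y,U$ equal $X_n,Y_n,U_{n+1}$ on $[\tau_n,\tau_{n+1})$, so that $\hat X'=F(\bar X)+Y+U$. Let $\gamma,\Delta x,y$ be the maxima of $\gamma_n,\|X_{n+1}-X_n\|,\|Y_n\|$ over $\tau_n\le T$, and set

$$W(t)=\int_0^tU,\qquad \Psi=\sup_{t\le T}\|W(t)\|,\qquad \delta=\Psi+\Delta x+y,\qquad D=\sup_{t\le T}\|\hat X(t)-\mathbf x(t)\|.$$

Gorodeisky (2008) assumes that $F$ is piecewise Lipschitz and that $\mathbf x$ meets the discontinuities finitely many times. At each meeting, a *leading function* must carry it across one surface at a speed bounded away from zero. For linear leading functions and $X_0=\mathbf x(0)$, his results give two estimates. The first, for arbitrary noise, is $D\le C\delta$ when $\delta$ is small (his Theorems 1 and 2, with Remarks 4.2 and 4.5). The second, for bounded martingale noise, is $\Pr[D\ge\varepsilon]\le C\exp(-c\varepsilon^2/\gamma)$ (his Theorems 2.1 and 6.15).

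His estimates also tolerate an initial error proportional to $\varepsilon$. If they hold uniformly in the initial point, they therefore force the solutions to depend on that point in a Lipschitz way. We ask whether this necessary condition can replace the leading functions. It allows sliding, points where many discontinuities meet, and infinitely many crossings in finite time.

For piecewise constant fields, the answer differs for the two estimates. The Gaussian estimate survives (Theorem 2). The linear estimate loses exactly $\max\{1,k-2\}$ powers of a logarithm in dimension $k\ge2$ (Theorem 1). For $k\ge3$ the loss occurs even if $F_1\ge1$ everywhere, so that all solutions advance in one fixed direction.

Convergence to the set of solutions of a differential inclusion holds very generally (Benaïm et al. (2005), Roth & Sandholm (2013)). Gast & Gaujal (2012) give a rate under a one-sided Lipschitz condition, which is stronger than Lipschitz dependence. Closest to our work is Sharifnassab et al. (2020). They prove the linear estimate for negative subgradient fields of convex functions with finitely many affine pieces, whose semiflows are nonexpansive. Sharifnassab & Golestani (2019) show that it can fail with infinitely many pieces. Our examples have finitely many pieces, and our upper bounds need neither a potential nor a one-sided Lipschitz condition.

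Section 2 gives the planar example, and Section 3 states the results. In Section 4 we treat discontinuities that all pass through one point, and in Section 5 we deduce the upper bounds. Section 6 constructs the examples in higher dimensions. Section 7 applies the results to games.

## 2 A Simple Case

A finite set of affine hyperplanes divides $\mathbb R^k$ into *faces*. Two points belong to the same face if they have the same position (above, on, or below) relative to every hyperplane. A field $F$ is *piecewise constant* if it is constant on each face. Let $K_F(x)$ be the convex hull of the values that $F$ takes in every neighborhood of $x$. A *solution* is an absolutely continuous path with $\mathbf x'\in K_F(\mathbf x)$ almost everywhere. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

Let $e_1,\dots,e_m\in\mathbb R^2$ go once around the origin, with consecutive angles less than $\pi$ and $\sum e_i=0$. Indices are taken modulo $m$. For $0<q<1$, define $S(0)=0$, $N(0)=0$, and

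$$S(x)=qe_{i+1}-e_i,\qquad N(x)=a+b\qquad\text{for }x=ae_i+be_{i+1},\ a>0,\ b\ge0.\tag{2.1}$$

**Lemma 2.1.** *Any two solutions for $S$ satisfy $\|\mathbf x(t)-\tilde{\mathbf x}(t)\|\le C\|\mathbf x(0)-\tilde{\mathbf x}(0)\|$ for all $t\ge0$.*

*Proof.* Away from the origin, solutions cross the rays transversally and $N'=-(1-q)$. They are therefore unique, and they stop when they reach the origin. The successive crossing points $\lambda_je_j$ and crossing times $t_j$ satisfy $\lambda_{j+1}=q\lambda_j$ and $t_{j+1}=t_j+\lambda_j$.

Within a closed sector, the exit point and exit time are linear in the initial point. Thus, for two initial points in that sector at distance $a$, all corresponding crossing points and times differ by at most $Ca$. The paths are affine between crossings and have bounded speed, so they stay within $Ca$ of each other. For general initial points, divide the segment joining them among the sectors. ∎

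Call $X(t)-X(0)-\int_0^tF(X)$ the *defect* of a path $X$.

**Lemma 2.2.** *Let $F$ be bounded. Let $X$ be Lipschitz on $[0,T]$, with defect of norm at most $\theta$, and let $F(X(t))$ be continuous outside a countable set of times. For every small enough constant step $\gamma$, the sequence $X_n=X(n\gamma\wedge T)$ satisfies (1.1) with*

$$Y_n=0,\qquad \|U_n\|\le\operatorname{Lip}X+\sup\|F\|,\qquad \delta\le2\theta,\qquad \|\hat X-X\|\le\theta .$$

*Proof.* Define $U_n$ by (1.1). By dominated convergence, $W(t)=\hat X(t)-X_0-\int_0^tF(\bar X)$ tends uniformly to the defect as $\gamma\to0$. The other claims are immediate. ∎

**Proposition 2.3.** *Let $\mathbf x$ be the solution for $S$ from $e_1$, and let $T=1/(1-q)$. For every small $\theta$ and every small enough $\gamma$, there is a process with $X_0=e_1$, $Y_n=0$, $\|U_n\|\le C$, $\delta\le C\theta$, and $D\ge c\theta\log(1/\theta)$.*

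*Proof.* Let $n$ be maximal with $q^n\ge\sqrt\theta$. Let $X$ follow $\mathbf x$, but pause for time $\theta$ in the middle of each of its first $n$ passages through a sector. A pause adds $-\theta S(X)$ to the defect. The $m$ velocities sum to zero, so the defect is always $O(\theta)$.

When $X$ completes its $n$th passage, $N(X)=q^n$ and $N(\mathbf x)=q^n-(1-q)n\theta>0$. Since $N$ is Lipschitz, the paths are at least $cn\theta$ apart. Apply Lemma 2.2. ∎

## 3 The General Model

### 3.1 The Deterministic Process

Fix finitely many hyperplanes. A *polyhedral system* $(\Sigma,K)$ consists of a closed convex polyhedron $\Sigma$ that is a union of faces, and a nonempty convex polytope $K(x)$ for each $x\in\Sigma$. We require that $K$ be constant on faces, and that $K(x')\subset K(x)$ for all $x'\in\Sigma$ near $x$. We consider two types of dynamics in $\mathbb R^k$.

**Type I.** $\mathbf x'\in K_F(\mathbf x)$, where $F$ is piecewise constant on $\Sigma=\mathbb R^k$.

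**Type II.** $\mathbf x'\in K(\mathbf x)-\mathbf x$, where $(\Sigma,K)$ is a polyhedral system, $\Sigma$ is bounded, and $K(x)\subset\Sigma$. Here $F(x)$ is any measurable selection from $K(x)-x$.

Type II includes the best-response dynamics of every finite two-player game, played in two populations or, if the game is symmetric, in one. Solutions and processes take values in $\Sigma$.

We use standard facts on upper semicontinuous inclusions with compact convex values (Aubin & Cellina (1984)). For both types, solutions exist from every point for all positive times, and uniform limits of solutions are solutions. In particular, unique solutions depend continuously on their initial points.

**Assumption L.** For every bounded $Q\subset\Sigma$ and $T>0$ there is $L\ge1$ such that any two solutions starting in $Q$ satisfy

$$\|\mathbf x(t)-\tilde{\mathbf x}(t)\|\le L\|\mathbf x(0)-\tilde{\mathbf x}(0)\|\qquad(0\le t\le T).$$

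Under this assumption the solutions form a semiflow $\Phi$.

### 3.2 The Approximation Results

Put $p(0)=p(1)=0$, and $p(k)=\max\{1,k-2\}$ for $k\ge2$.

**Theorem 1.**

*(a) Let dynamics of type I or II in $\mathbb R^k$ satisfy Assumption L. For every bounded $Q$ and $T>0$ there is $C$ such that every process and solution starting in $Q$ satisfy, pathwise,*

$$D\le C\|X_0-\mathbf x(0)\|+C\delta\log^{p(k)}(3+1/\delta).$$

*(b) For every $k\ge2$ there are a piecewise constant field $F$ on $\mathbb R^k$ satisfying Assumption L, a solution $\mathbf x$ on $[0,T]$, and constants $c,C$ with the following property. For every small $\theta>0$ and every small enough constant step, some deterministic process with $X_0=\mathbf x(0)$, $Y_n=0$ and $\|U_n\|\le C$ has*

$$\delta\le\theta\qquad\text{and}\qquad D\ge c\theta\log^{p(k)}(1/\theta).$$

*For $k\ge3$, the field can be chosen with $F_1\ge1$ everywhere.*

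**Theorem 2.** *For dynamics of type I or II, Assumption L is equivalent to the following statement. For every bounded $Q$ and all $T,B>0$ there is $c>0$ such that*

$$\Pr[D\ge\varepsilon]\le2\exp(-c\varepsilon^2/\gamma)\tag{3.1}$$

*for every $0<\varepsilon\le1$, every solution starting in $Q$, and every process with $\|X_0-\mathbf x(0)\|\le c\varepsilon$ and $\|Y_n\|\le c\varepsilon$ whose noise is a martingale difference sequence bounded by $B$.*

## 4 Discontinuities through One Point

In this section we consider $\mathbf x'\in K(\mathbf x)$ for a polyhedral system. We assume that solutions exist from every point for all positive times and satisfy Assumption L.

### 4.1 Notations

Let $\nu\in\{0,1/4\}$. A *$(\nu,\theta)$-path* is a continuous path $X$ in $\Sigma$, together with measurable functions $\bar X(t)\in\Sigma$ and $\xi(t)\in K(\bar X(t))$, such that

$$\|\bar X(t)-X(t)\|\le\theta,\qquad \Big\|X(t')-X(t)-\int_t^{t'}\xi\Big\|\le\theta\Big(1+\frac{t'-t}\theta\Big)^\nu\quad(t\le t').$$

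Every solution is such a path. For $J=[t_0,t_1]$ put

$$\operatorname{err}(J)=\sup_{t\in J}\|X(t)-\Phi_{t-t_0}X(t_0)\|.$$

Both this error and the displacement of $X$ on $J$ are at most $C(\theta+|J|)$. If $J$ is divided into consecutive intervals $J_i$, then comparing the solutions restarted at their left endpoints gives

$$\operatorname{err}(J)\le L\sum_i\operatorname{err}(J_i).\tag{4.1}$$

The system is *conical* if all its hyperplanes contain $0$. In that case let $E$ be their intersection, put $d(x)=\operatorname{dist}(x,E)$, and call $r=\operatorname{codim}E$ the *rank*. The semiflow commutes with translations along $E$, and $\Phi_{at}(ax)=a\Phi_tx$ for $a>0$. By dilation, one constant $L$ serves for all points and times. Also $K(x)\subset K(0)$ for all $x$.

Let $f\subset\Sigma$ be a face of any system. Its *star* $\operatorname{St}(f)$ is the open set of points lying strictly on the same side as $f$ of every hyperplane that does not contain $f$. On the star, the system coincides with a translate of a conical system, whose hyperplanes are those containing $f$. We call this the *local system* at $f$, and its rank the rank of $f$. Dilating about a point of $f$ shows that the local system inherits existence of solutions and Assumption L.

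In a conical system, every face $f\ne E$ has rank less than $r$. The stars of these faces cover the compact set of unit vectors in $\Sigma\cap E^\perp$. Hence there is $c_0\in(0,1)$ such that

$$\text{for each }x\in\Sigma\setminus E,\quad B(x,c_0d(x))\subset\operatorname{St}(f)\ \text{ for some face }f\ne E\text{ in }\Sigma.\tag{4.2}$$

Put $\psi_r(h)=(1+h)^{1/4}$ if $\nu=1/4$, and $\psi_r(h)=\log^{p(r)}(3+h)$ if $\nu=0$.

**Proposition 4.1.** *In a conical system of rank $r$, every $(\nu,\theta)$-path satisfies*

$$\operatorname{err}(J)\le C\theta\,\psi_r(|J|/\theta).$$

The proof has three steps. We first describe the solutions, then the paths that start near $E$, and finally the approach to $E$. An induction over simpler local systems is also the method of Sharifnassab et al. (2020). In place of their convexity assumption we use a scaling argument of Bénilan & Crandall (1981).

### 4.2 The First Step

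By dilation, $\Phi_t0=tv$ for some $v$, the *velocity* of the system. Call the system *sliding* if $v\in E$, and *passing* otherwise. Let $v_f$ be the velocity of the local system at $f$. Whenever a solution lies in $f$, its right derivative is $v_f$.

**Lemma 4.2.** *In a passing system, some linear form $\omega$ vanishes on $E$ and is positive on $K(0)$. In a sliding system, $K(0)\cap E=\{v\}$, and there is $A\ge1$ such that $\Phi_tx$ moves with velocity $v$ for all $t\ge A\,d(x)$.*

*Proof.* Each $w\in K(0)\cap E$ gives a solution $tw$, so $w=v$. In the passing case $K(0)$ is therefore disjoint from $E$, and separation gives $\omega$. In the sliding case $v\in K(tv)=K(0)$.

For the last claim, replace $K$ by $K-v$, so that $v=0$, and take $x\in E^\perp$. For $a>1$,

$$\|\Phi_{at}x-\Phi_tx\|\le\|\Phi_{at}x-\Phi_{at}(ax)\|+(a-1)\|\Phi_tx\|\le2L(a-1)\|x\|.$$

The right derivative at time $t$ thus has norm at most $2L\|x\|/t$. There are finitely many velocities $v_f$, so it vanishes once $t/\|x\|$ is large enough. ∎

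**Lemma 4.3.** *For all $A,\eta>0$ there is $M$ such that, if $\rho\ge M$, every $(0,1)$-path on $[0,h]$ with $d(X(0))\le\rho$ and $h\le A\rho$ has error at most $\eta\rho$.*

*Proof.* Otherwise take counterexamples with $\rho\to\infty$. Translate them along $E$, and divide space and time by $\rho$. By the Arzelà–Ascoli theorem, along a subsequence the lengths of the intervals converge, and $X$ and $\bar X$ converge uniformly to a Lipschitz path $\mathbf x$.

For each $t$, eventually $\xi(t)\in K(\mathbf x(t))$. Weak convergence and convexity give $\mathbf x'\in K(\mathbf x)$. Continuity of $\Phi$ now makes the rescaled errors tend to zero, a contradiction. ∎

### 4.3 The Second Step

Say that $X$ is *trapped from $t_1$* if $X$, $\bar X$ and the solution from $X(t_1)$ all remain in the star of one face $f\ne E$ from time $t_1$ on.

**Lemma 4.4.** *For each conical system there are $A,M,C$ such that every $(0,\theta)$-path has the following properties.*

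1. *$\|X(t)-X(0)-tv\|\le C(d(X(0))+\theta)$ for all $t$. Consequently, its error is at most $C(d(X(0))+\theta)$.*
2. *If $\rho\ge M\theta$, $d(X(0))\le\rho$, and $X$ is defined at time $A\rho$, then either $d(X(A\rho))\le\rho/2$ or $X$ is trapped from $A\rho$.*

*Proof.* Dilate so that $\theta=1$, and use induction on $r$. For $r=0$ we have $K\equiv\{v\}$, and both claims are clear.

*Passing systems.* Let $f$ be the face containing $v$. Its local system has lower rank and velocity $v$, and its star contains $B(tv,ct)$ for all $t>0$. Translate along $E$ so that $\|X(0)\|\le\rho$. Given $A$, Lemma 4.3 shows that for large $\rho$,

$$\|X(A\rho)-A\rho v\|\le(L+1)\rho .$$

By induction, $\|X(t)-tv\|\le C_1\rho$ for $t\ge A\rho$, as long as $X$ and $\bar X$ stay in the star. Here $C_1$ does not depend on $A$. If $cA>C_1+2$, they can never leave. The same argument applies to the solution from $X(A\rho)$. This proves part 2. Part 1 follows by taking $\rho=\max\{M,d(X(0))\}$.

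*Sliding systems.* Subtract $tv$ from all paths, so that $v=0$, and take $A$ from Lemma 4.2. Let $z\in E^\perp$ be a rest point of norm one. Its local system has lower rank and velocity zero. By induction there is $\eta_z>0$ such that every $(0,\eta_z)$-path starting within $2\eta_z$ of $z$ remains, together with $\bar X$, in the star of the face of $z$ and within distance one of $z$.

These rest points form a compact set. A finite cover and dilation give $\eta\in(0,1)$ with the following property. If $z$ is any rest point with $\eta d(z)\ge1$, then a $(0,1)$-path that comes within $\eta d(z)$ of $z$ is trapped from that time, and thereafter has $d(X)\le2d(z)$.

Now let $d(X(0))\le\rho$, with $\rho$ large. By Lemma 4.3, the error on $[0,A\rho]$ is at most $\eta\rho/4$. In particular, $d(X)\le(L+1)\rho$ there. The point $z=\Phi_{A\rho}X(0)$ is a rest point with $d(z)\le L\rho$. If $d(z)\le\rho/4$, then $d(X(A\rho))\le\rho/2$. Otherwise $X$ is trapped and keeps $d(X)\le2L\rho$. This proves part 2.

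Repeating this argument with the fixed value $\rho=\max\{M,d(X(0))\}$ gives $d(X(t))\le2L\rho$ for all $t$. The cone generated by the polytope $K(0)$ is closed and meets $E$ only at $0$. Hence $\|w\|\le Cd(w)$ on that cone. Applying this to $w=\int_0^t\xi$ proves part 1. ∎

### 4.4 The Last Step

*Proof of Proposition 4.1.* Take $\theta=1$ and $J=[0,h]$, and use induction on $r$. The case $r=0$ is clear.

Suppose that $r=1$ and $\nu=0$. Until $d(X)\le2$, the path lies in an open half-space, where $K$ is a single vector by uniqueness. The error up to that time is at most one. Lemma 4.4 bounds the remaining error by a constant.

*Division into stages.* In the other cases, put $\theta'=\log(3+h)$ if $(r,\nu)=(3,0)$, and $\theta'=(1+h)^\nu$ otherwise. Then $X$ is a $(0,\theta')$-path. If $d(X(0))$ exceeds a large multiple of $1+h$, then $X$ is trapped from time $0$ by (4.2), and induction applies. So assume that $d(X(0))\le C(1+h)$.

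Start with $\rho=d(X(0))$. While $\rho\ge M\theta'$, follow $X$ until $d(X)=\rho/2$, or time $A\rho$ has elapsed, or $J$ ends. Call this interval a *stage*. In the first case, continue with $\rho/2$. In the second, $X$ is trapped by Lemma 4.4, and the remaining error is at most $C\psi_{r-1}(h)$. If we reach $\rho<M\theta'$, the remaining error is at most $C\theta'$, by the same lemma. There are at most $C\log(3+h)$ stages.

After enlarging $M$, we can divide each stage into a bounded number of *pieces* as follows. During a piece starting at the point $x$, the paths $X$, $\bar X$ and the solution from $x$ all stay within $c_0d(x)/4$ of $x$. By (4.2), induction applies to each piece. Thus (4.1) gives

$$\operatorname{err}(J)\le C\theta'+C\psi_{r-1}(h)+C\sum_{\text{stages}}\psi_{r-1}(\rho).\tag{4.3}$$

For $\nu=1/4$ the sum is bounded by a geometric series, and the induction is complete. For $\nu=0$, (4.3) adds one logarithm. This proves the induction step for $r=2$ and $r\ge4$. To avoid adding a logarithm at $r=3$, we need a better estimate in rank two.

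*Rank two.* We claim that, for $r=2$ and $\nu=0$,

$$\operatorname{err}(J)\le C+C\log^+\frac{1+d(X(0))}{1+d(X(h))}.\tag{4.4}$$

In a sliding system, Lemma 4.4 shows that every stage has $c(1+d(X(h)))\le\rho\le d(X(0))$. Then (4.3) gives (4.4).

In a passing system we show that the error is bounded. By Lemma 4.4, it suffices to consider the time before $d(X)\le M'$, for a large constant $M'$. Modulo $E$, the faces other than $E$ are rays, which come in opposite pairs, and sectors of angle less than $\pi$. Let $t_1$ be the first time that $X$ is within distance $2$ of a ray $R_1$. Let $t_{i+1}$ be the first time after $t_i$ that it is within distance $2$ of a ray $R_{i+1}\ne R_i$. The error before $t_1$ is at most one.

From $t_i$ until the next such time, or the end of the interval, $X$ and $\bar X$ lie in $\operatorname{St}(R_i)$. Let $z_i\in R_i$ be nearest to $X(t_i)$, and put $v_i=v_{R_i}$. By Lemma 4.4,

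$$\|X(t)-z_i-(t-t_i)v_i\|\le C,\tag{4.5}$$

where $C$ does not depend on $M'$. The line $z_i+(t-t_i)v_i$ is a solution until it leaves the star. If it leaves, it crosses a hyperplane that $X$ does not cross. Its normal speed there is bounded below, so by (4.5) the interval ends within bounded time. Each of these intervals therefore has bounded error.

It remains to count them. Let $a_i$ be the unit vector of $R_i$ modulo $E$. Consecutive rays are adjacent. For large $M'$, (4.5) gives $v_i=b'a_{i+1}-ba_i$ modulo $E$, with $b,b'>0$. Hence $v_i$ is the unique velocity in the sector between the two rays, and that sector cannot be traversed backwards. The rays are thus visited in cyclic order.

By Lemma 4.2, $\omega(v_i)>0$. So $\omega(a_i)\ge0$ implies $\omega(a_{i+1})>0$. Within half a turn we meet a ray with $\omega\ge0$, and then we can never reach the opposite ray. The number of intervals is bounded, which proves (4.4).

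*Rank three.* Modulo $E$, a face $f$ of rank two is a ray. Choose $c_0$ so small that, for each such face,

$$x\in\operatorname{St}(f),\quad \operatorname{dist}(x,\operatorname{span}f)\le c_0d(x)\quad\Longrightarrow\quad B(x,c_0d(x))\subset\operatorname{St}(f).\tag{4.6}$$

This is possible because the star contains a conical neighborhood of $f$ and is disjoint from one of $-f$.

Group the $O(\log(3+h))$ pieces into *blocks*. At the start of a block, choose $f$ by (4.2). Add pieces as long as their starting points $x$ satisfy $B(x,c_0d(x))\subset\operatorname{St}(f)$.

Throughout a block, $X$ is at distance at least $cM\log(3+h)$ from the complement of the star. Its error in the local system is at most $C\log(3+h)$, with $C$ independent of $M$. For large $M$, the local solution therefore stays in the star and is the true solution.

Consider a block of $n$ pieces, other than the last block, going from $x$ to $x'$. If $f$ has rank at most one, its error is bounded. If $f$ has rank two, (4.6) gives

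$$\operatorname{dist}(x',\operatorname{span}f)>c_0d(x')\ge c_02^{-n}d(x)\ge c_02^{-n}\operatorname{dist}(x,\operatorname{span}f).$$

By (4.4), its error is at most $Cn$. The last block has error at most $C\log(3+h)$, as does the interval after the stages. Summing by (4.1) gives $\operatorname{err}(J)\le C\log(3+h)$. ∎

## 5 General Discontinuities

### 5.1 Proofs of the Upper Bounds

Consider a system as in Section 4, not necessarily conical. Let $Q'\subset\Sigma$ be compact and meet only faces of rank at most $r$. For some fixed radius, every ball of that radius centered in $Q'$ lies in the star of one of these faces. Divide $[0,T]$ into a bounded number of short intervals. Proposition 4.1 and (4.1) then show that every $(\nu,\theta)$-path in $Q'$ satisfies

$$\operatorname{err}([0,T])\le C\theta\,\psi_r(T/\theta)\tag{5.1}$$

for small $\theta$. For larger $\theta$, (5.1) follows from the bound $C(\theta+T)$.

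For type I, we apply (5.1) to $\hat X$, with $\xi=F(\bar X)$. For type II, we first pass to the polyhedral system

$$\tilde\Sigma=\{(\tau,\tau x):\tau\ge\tfrac12,\ x\in\Sigma\},\qquad \tilde K(\tau,\tau x)=\{1\}\times K(x).\tag{5.2}$$

Its solutions are the paths $s\mapsto(\tau+s)\big(1,\mathbf x(\log(1+s/\tau))\big)$, where $\mathbf x$ solves the original dynamics. Thus Assumption L holds for one system if and only if it holds for the other. The faces meeting $\{\tau\ge1\}$ have rank at most $k$, since the hyperplanes containing such a face share a line.

With $\tau=\exp t$, we have

$$\frac d{d\tau}(\tau\hat X)=\big(F(\bar X)+\bar X\big)+(\hat X-\bar X)+Y+U.$$

We use the path $(\tau,\tau\hat X)$, together with $(\tau,\tau\bar X)$ and $\xi=(1,F(\bar X)+\bar X)$.

For either type, the increment of the path over $[t,t']$ differs from the integral of $\xi$ by at most

$$C\Big(\sup_{t\le s\le t'}\|W(s)-W(t)\|+(\Delta x+y)(t'-t)\Big).\tag{5.3}$$

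For type II this follows by integration by parts.

*Proof of Theorem 1(a).* For $\delta>1$ the claim follows from the boundedness of the velocities. Otherwise the process stays in a fixed compact set. By (5.3) it gives a $(0,C\delta)$-path. Apply (5.1), and use Assumption L for the initial error. ∎

*Proof of Theorem 2.* Suppose that Assumption L holds. The increment $W(t')-W(t)$ is a sum of noise terms with deterministic weights in $[0,\gamma]$ that add up to $t'-t$. Let $\sqrt\gamma\le a\le1$. Apply the Azuma–Hoeffding inequality to each coordinate. The probability that $W$ has an increment larger than $a2^{-j/4}$ on some dyadic subinterval of $[0,T]$ of some level $j$ is at most

$$\sum_{j\ge0}2^{j+1}k\exp(-ca^22^{j/2}/\gamma)\le C\exp(-ca^2/\gamma).$$

Outside this event, dyadic decomposition gives $\|W(t')-W(t)\|\le Ca(t'-t)^{1/4}$ for all $t<t'\le T$.

Suppose also that $y\le a$ and $\|X_0-\mathbf x(0)\|\le a$. Since $\Delta x\le C\gamma\le Ca^2$, (5.3) shows that we have a $(1/4,\theta)$-path with $\theta=(Ca)^{4/3}$. By (5.1), $D\le Ca$.

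Taking $a$ to be a small multiple of $\varepsilon$ gives $\Pr[D\ge\varepsilon]\le C\exp(-c\varepsilon^2/\gamma)$ whenever $\varepsilon^2/\gamma$ is large. Decreasing $c$ gives (3.1) for all $\gamma$.

Conversely, suppose that the statement holds. Take two solutions starting in $Q$ at distance at most $c\varepsilon$, and run the noise-free, unbiased process from one of the initial points. For small $\gamma$ it stays in $\Sigma$, and by (3.1) it stays within $\varepsilon$ of both solutions. They are therefore within $2\varepsilon$ of each other. This gives Assumption L for initial distances at most $c$. Larger distances are covered by the boundedness of the velocities. ∎

### 5.2 The Role of Constant Velocities

Theorem 2 does not extend to smooth pieces. Let $\eta:\mathbb R\to[0,1/4]$ be smooth and Lipschitz, positive away from $0$, and equal to $z^{2m}$ near $0$. On $\mathbb R^3$ put

$$F(z,a,b)=\begin{cases}\big(1,\,-(1-\eta(z))\operatorname{sgn}a,\ \eta(z)\big)&\text{if }|b|<|a|,\\ (1,0,1)&\text{otherwise.}\end{cases}$$

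Along every solution of the convexified equation, $b$ increases strictly, so the line $a=b=0$ is met at most once. Hence $b-|a|$ increases at unit speed. Once it is positive, the velocity is $(1,0,1)$. Before that, $a$ keeps its sign, and $b+|a|$ moves toward $0$ and stays there on arrival. Its speed is $1$ from below and $1-2\eta(z)$ from above. This description gives Assumption L.

Now run the noise-free process with constant step $\gamma$ from $(0,\gamma/2,0)$. As long as $\sum_{i<n}\eta(i\gamma)<1/4$, induction shows that $a_n$ alternates in sign and

$$\big||a_n|-\gamma/2\big|\le b_n=\gamma\sum_{i<n}\eta(i\gamma)<\gamma/4 .$$

The solution from the same point has $b(t)\ge t-\gamma/2$. Thus $D\ge c\gamma^{1/(2m+1)}$, and (3.1) fails.

## 6 The Lower Bound

We prove Theorem 1(b) by inserting a scaled copy of a $k$-dimensional example into every turn of a spiral in $\mathbb R^{k+1}$. Asarin & Maler (1998) used cones in a similar way to nest accumulations of switching times. The additional difficulty here is to preserve Assumption L through infinitely many copies.

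Write points of $\mathbb R^k$ as $(s,u)$, and use the maximum norm for $u\in\mathbb R^{k-1}$. A field is *admissible* if it is piecewise constant, has first coordinate at least $1$, and satisfies Assumption L. A solution is *regular* if, outside a countable set of times, $F(\mathbf x(t))$ is locally constant and equals $\mathbf x'(t)$.

### 6.1 A Contracting Copy

**Lemma 6.1.** *Let $F$ and $G$ be admissible. Let $\varphi$ be continuous with finitely many affine pieces, each having positive derivative along every value of $F$ and $G$. Then the field equal to $F$ on $\{\varphi<0\}$ and to $G$ elsewhere is admissible. The first time $\sigma$ at which $\varphi\ge0$ is locally Lipschitz in the initial point.*

*Proof.* The function $\varphi$ increases at a speed bounded below along solutions of all three fields. Assumption L for $F$ therefore makes $\sigma$ locally Lipschitz. The unique solution is $\Phi^G_{(t-\sigma)^+}\Phi^F_{t\wedge\sigma}x$. ∎

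**Lemma 6.2.** *Let $k\ge2$, let $F$ be admissible, and let $\mathbf x$ be a regular solution on a compact interval. There are an admissible field $G$ and $\delta_0>0$ such that:*

1. *$G=(1,0)$ outside the box $\{|s-1/2|\le1/8,\ \|u\|\le1/8\}$.*
2. *The solution from $(0,u)$ reaches $s=1$ at a point $(1,\Gamma(u))$ and a time $1+\Delta(u)$, where $\Gamma$ and $\Delta$ are Lipschitz and $\Gamma(0)=0$.*
3. *$\Gamma$ is $\frac12$-Lipschitz near every $u$ with $\|\Gamma(u)\|<\delta_0$.*
4. *The solution from $(0,0)$ is regular and contains a translated and dilated copy of $\mathbf x$.*

*Proof.* Translate so that $\mathbf x$ goes from $(0,0)$ to $(s_1,u^*)$, and put $s_2=s_1+1$. Let $P$ be the transfer map of $F$ from $s=0$ to $s=s_1$. It is locally Lipschitz.

Use the field $(1,0)$ for $s<0$, the field $F$ for $0\le s<s_1$, and $(1,-u^*)$ for $s_1\le s<s_2$. Let $R$ bound the total variation of $u$ along solutions in these regions. For $s\ge s_2$ use the field

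$$s'=1,\qquad u_i'=\begin{cases}-A\operatorname{sgn}u_i&\text{if }0\le s-s_2<|u_i|,\\0&\text{otherwise.}\end{cases}$$

This last field is admissible. Indeed, from a point with $s\ge s_2$, each $u_i$ keeps its sign and

$$|u_i(t)|=\max\Big\{|u_i|-At,\ \min\Big\{|u_i|,\frac{|u_i|+A(s-s_2)}{1+A}\Big\}\Big\}.$$

In particular, starting from $s=s_2$, it eventually divides $u$ by $1+A$. Choose $A>0$ so that $1+A$ is at least twice the Lipschitz constant of $P$ on $\{\|u\|\le R+1\}$.

Finally, replace the combined field by $(1,0)$ on $\{s+\epsilon\|u\|\ge s_2+2\}$. Take $\epsilon<1/(R+2)$ small enough for Lemma 6.1 to apply. The result is admissible and equals $(1,0)$ outside a bounded set. Its transfer map $\Gamma$ and its transit time across that set are therefore Lipschitz. Also $\Gamma(0)=0$.

Suppose that $\|\Gamma(u)\|<1/(1+A)$. The $u$-component of the solution then has norm less than $1$ at $s=s_2$, and hence less than $R+1$ throughout. The division by $1+A$ is complete by $s=s_2+1$, before the cutoff is met. Thus

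$$\Gamma(u)=\frac{P(u)-u^*}{1+A}$$

on this open set, which gives part 3. A dilation and a translation in $s$ place the support in the required box. ∎

### 6.2 Adding a Dimension

**Proposition 6.3.** *Let $F$ and $\mathbf x$ be as in Lemma 6.2. There are an admissible field on $\mathbb R^{k+1}$, numbers $a>0$ and $0<q<1$, and a regular solution on $[0,\infty)$ with the following property. Within a bounded time interval, the solution contains disjoint affine images of $\mathbf x$ with time scaled by $aq^{4j}$, for all $j\ge0$.*

*Proof.* Take $G$ from Lemma 6.2, and choose $q<1$ with $q^4<\delta_0$. Let $S$ be the spiral (2.1) whose sectors are the four quadrants. Begin with the field

$$(z,x,\zeta)'=(1,S(x),0)\qquad\text{on }\mathbb R\times\mathbb R^2\times\mathbb R^{k-2}.$$

It preserves $u=(\rho,\zeta)$, where $\rho=z+(|x_1|+|x_2|)/(1-q)$. Over the first quadrant, use the linear coordinates $(\lambda,s,u)$, where

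$$\lambda=x_1+x_2/q,\qquad s=z+\lambda/(1-q).$$

In these coordinates the quadrant is $\{0<s-\rho<\lambda\}$, and the field is $\lambda'=0$, $s'=1$, $u'=0$. Replace it there by

$$\lambda'=0,\qquad (s,u)'=G(s/\lambda,u/\lambda).$$

The new field is piecewise constant and has $z'\ge1$. It differs from the original field only in the closed cone $\{|s-\lambda/2|\le\lambda/8,\ \|u\|\le\lambda/8\}$. This cone lies in $\{z\le0\}$ and meets the boundary of the quadrant only at the origin.

*Uniqueness.* In the first quadrant, solutions are dilated solutions for $G$. Away from the axis $\{x=0\}$, they cross the boundaries of the quadrants transversally. Near a nonzero point of the axis the field is unchanged, so Lemma 2.1 applies. A solution from the origin enters $\{z>0\}$ at once, and the field is unchanged there too. Thus solutions are unique. On the axis they move with velocity $(1,0,0)$.

*The return map.* A solution off the axis meets $\{x_2=0,\ x_1>0\}$ at successive times $t_j$, with coordinates $\lambda_j$, $u_j=(\rho_j,\zeta_j)$ and $z_j=\rho_j-\lambda_j/(1-q)$. Writing $w_j=u_j/\lambda_j$, we have

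$$\lambda_{j+1}=q^4\lambda_j,\qquad u_{j+1}=\lambda_j\Gamma(w_j),\qquad t_{j+1}-z_{j+1}=t_j-z_j+\lambda_j\Delta(w_j).\tag{6.1}$$

The functions $\lambda\Gamma(u/\lambda)$ and $\lambda\Delta(u/\lambda)$ are Lipschitz on $\{\lambda>0\}$, because $\Gamma-\mathrm{id}$ and $\Delta$ are Lipschitz with bounded support. We claim that $u_j$ and $t_j-t_0$ are Lipschitz in $(\lambda_0,u_0)$, uniformly in $j$.

Fix $(\lambda_0,u_0)$, and let $\ell_j$ be the local Lipschitz constant of $u_j$ there. Call turn $j$ *active* if $\|w_j\|\le1/8$. After an inactive turn, $w_{j+1}=q^{-4}w_j$, so all later turns are inactive. Inactive turns do not change $\ell_j$, and their terms $\lambda_j\Delta(w_j)$ vanish locally.

If turn $j+1$ is active, then $\|\Gamma(w_j)\|\le q^4/8<\delta_0$. By Lemma 6.2,

$$\ell_{j+1}\le\tfrac12\ell_j+Cq^{4j}.$$

At the last active turn, if there is one, we have $\ell_{j+1}\le C(\ell_j+q^{4j})$. Consequently,

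$$\sup_j\ell_j+\sum_{j\text{ active}}\ell_j\le C.$$

By (6.1), the local Lipschitz constants of $t_j-t_0$ are uniformly bounded as well. The domain $\{\lambda_0>0\}$ is convex, so the claim follows.

*Assumption L.* Within each quadrant, the flow, exit time and exit point have uniform Lipschitz constants. This is clear for the three unchanged quadrants. For the first, write $\Phi_t^G(w)=w+(t,0)+H(t,w)$ on the slice $\{0\le s-\rho\le1\}$. There $H$ is Lipschitz, vanishes for $w$ outside a bounded set, and is independent of $t$ for $t\ge1$. Hence $\lambda H(t/\lambda,w/\lambda)$ is uniformly Lipschitz, and so is the flow. The exit point and time are linear in the initial point and the final value of this correction.

Take two initial points off the axis, in the same closed quadrant, at distance $b$. By the claim, all their corresponding times and points of entry into quadrants differ by at most $Cb$. The same holds for the limits of these, at which the solutions reach the axis. The estimate within quadrants and the bound on the speed now keep the solutions within $Cb$ at all times. Dividing segments among the quadrants, and using continuity at the axis, gives Assumption L.

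Finally, take the solution with $\lambda_0=1$ and $u_0=0$. It has $u_j=0$ for all $j$, so it is regular and contains the required copies. ∎

### 6.3 Proof of Theorem 1(b)

For $k=2$, use Lemma 2.1 and Proposition 2.3.

For $k\ge3$, define a *mark of size $\theta$* on a solution to be an interval $(t-2\theta,t+2\theta)$ such that $F(\mathbf x)$ equals some vector $w$ on $(t-2\theta,t)$ and equals $2w$ on $(t,t+2\theta)$.

Start in the plane with the admissible field equal to $(1,0)$ for $s<0$ and to $(2,0)$ for $s\ge0$. A solution crossing $s=0$ has a mark of every small size. Apply Proposition 6.3 repeatedly, each time restricting the new solution to a compact interval that contains all the copies. Let $n_k(\theta)$ be the largest number of disjoint marks of size $\theta$ on the solution in $\mathbb R^k$. Affine images preserve marks, up to the scaling of time. Hence, for small $\theta$,

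$$n_{k+1}(\theta)\ge\sum_{j\ge0}n_k\Big(\frac\theta{aq^{4j}}\Big)\ge c\log(1/\theta)\,n_k(\sqrt\theta).$$

By induction, $n_k(\theta)\ge c\log^{k-2}(1/\theta)$. Select $n=\lfloor c\log^{k-2}(1/\theta)\rfloor$ disjoint marks. Continue the final solution to a fixed time $T$ such that all these marks lie in $[0,T-1]$.

Let $X$ follow the orbit of $\mathbf x$, with two changes at each selected mark. It pauses at $\mathbf x(t-\theta)$ for time $\theta$. On reaching $\mathbf x(t)$, it moves with velocity $3w$ for time $\theta$.

The first change adds $-\theta w$ to the defect, and the second adds $\theta w$. So the defect is always $O(\theta)$. The two changes take time $2\theta$ and cover a distance that $\mathbf x$ covers in time $3\theta/2$. Each mark therefore delays $X$ by $\theta/2$, and for small $\theta$,

$$X(T)=\mathbf x(T-n\theta/2).$$

Since $F_1\ge1$, we get $\|X(T)-\mathbf x(T)\|\ge n\theta/2$. Apply Lemma 2.2. In every dimension, replacing $\theta$ by a small constant multiple of itself gives $\delta\le\theta$. ∎

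## 7 Best Responses in Games

Consider the rock-scissors-paper game, played in one population, with payoff matrix

$$\Pi=\begin{pmatrix}0&-\alpha&\beta\\ \beta&0&-\alpha\\ -\alpha&\beta&0\end{pmatrix},\qquad \alpha,\beta>0 .$$

Gaunersdorfer & Hofbauer (1995) describe its best-response paths. Gorodeisky (2008) treats $\beta<\alpha$, using his approximation away from the equilibrium. We can now decide when the approximation holds on the whole simplex.

**Proposition 7.1.** *For the best-response dynamics of this game, the uniform estimate of Theorem 2 holds if and only if $\beta>\alpha$. In that case the order $\delta\log(1/\delta)$ in Theorem 1(a) is attained. For Matching Pennies, the uniform estimate fails.*

*Proof.* In the system (5.2), use the linear coordinates $\tau$ and $\pi=\Pi(\tau x)$ modulo constant vectors. Let $e_i$ be the class of minus the $i$th unit vector. Strategy 1 is a best response on the sector spanned by $e_2,e_3$, and there $\pi'=\alpha e_3-\beta e_2$. The other sectors are obtained cyclically. Thus $\pi'=\beta S(\pi)$, with $S$ given by (2.1) for $q=\alpha/\beta$.

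If $q<1$, Lemma 2.1 gives Assumption L. If $q\ge1$, then $\pi=0$ is a solution, while solutions with $\pi\ne0$ turn around it forever. Under Assumption L this would contradict Lemma 4.2 for the local system along $\pi=0$. Matching Pennies gives the same contradiction, with four sectors and $q=1$. Theorem 2 now proves the claims about the uniform estimate.

For $q<1$, take the paused spiral $\pi(\tau)$ of Proposition 2.3, starting at $\tau=1$ and scaled to be small. The corresponding path in the simplex is

$$X(t)=x^*+\exp(-t)\,\Lambda\pi(\exp t),$$

where $x^*$ is the equilibrium and $\Lambda$ is linear and injective. Integration by parts shows that its defect is $O(\theta)$. Its deviation from the solution is at least $c\theta\log(1/\theta)$, and Lemma 2.2 gives the required process. ∎
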